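# THE REGULARIZATION PROPERTY OF MIXED GRADIENT-TIKHONOV METHODS: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margotti proved that the mixed gradient-Tikhonov method, stopped by the discrepancy principle, regularizes non-linear ill-posed problems under the tangential cone condition. His theorem needs an $s$-convex and Fréchet smooth solution space, a Fréchet smooth data space, a differentiable penalty and convergent step-sizes.

We determine what is actually needed. Let the solution space be reflexive, strictly convex and Fréchet smooth, and let the penalty be convex and bounded on bounded sets. We show that the outputs have subsequences converging to solutions, for all continuously differentiable problems satisfying the cone condition and all admissible parameters, if and only if three explicit compactness conditions hold. Uniform convexity is not among them.

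One of the conditions fails for $L^1$, $L^\infty$ and continuous data when the solution space is $L^2$. In these cases even the Landweber method can stay away from the unique solution of a smooth problem with an arbitrarily small cone constant.

We also show that a suitable, arbitrarily small relaxation of the search direction restores convergence in every reflexive, strictly convex Kadec–Klee space. This holds for every data space and every penalty as above, and the linearizations need not be continuous or compact.

## 1. Introduction

Consider the ill-posed equation

$$F(x)=y, \tag{1}$$

where $F\colon \mathrm D(F)\subset X\to Y$ acts between real Banach spaces. We are given a noise level $\delta>0$ and data $y^\delta$ with

$$\|y-y^\delta\|\le\delta. \tag{2}$$

The mixed gradient-Tikhonov method of Margotti [9] takes dual gradient steps for the functional $\frac1r\|F(x)-y^\delta\|^r+\alpha\Phi(x)$, where $\Phi\ge0$ is convex. With $b_n=y^\delta-F(x_n)$ and duality mappings $J_p,J_r$, it reads

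$$J_p(x_{n+1})=J_p(x_n)+\lambda_n\big(F'(x_n)^*j_n-\alpha_nz_n\big),\qquad j_n\in J_r(b_n),\quad z_n\in\partial\Phi(x_n). \tag{3}$$

The choice $\alpha_n\equiv0$ gives the Landweber method. The iteration stops at the first index $N$ with

$$\|b_N\|\le\tau\delta. \tag{4}$$

The main result of [9], Theorem 11, is the *regularization property*: under the tangential cone condition, $x_N$ tends to a solution as $\delta\to0$. It assumes that $X$ is $s$-convex, that $X$ and $Y$ are Fréchet smooth (called locally uniformly smooth there), that $F$ and $\Phi$ are continuously differentiable, and that each $\lambda_n$ and $\alpha_n$ has a limit as $\delta\to0$. Thus $L^1$ and $L^\infty$ data are excluded, as is the $L^1$ penalty.

Several works weaken assumptions of this kind. For linear problems and a uniformly convex, smooth $X$, Schöpfer, Louis and Schuster [12] allow any data space. For non-linear problems, Jin and Wang [7] admit non-smooth uniformly convex functionals in place of the norm of $X$, with a uniformly smooth $Y$; see also [8].

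Clason and Nhu [3] removed the continuity of the linearization in Hilbert spaces. They assume instead that its adjoints are uniformly bounded with values in a compactly embedded space. Real and Jin [11] carried this approach to Banach spaces with a general data space, and Bajpai, Mittal and Giri [1] use the same compactness assumption for a damped stochastic method. All these results rely on uniform convexity. To our knowledge, it has remained open whether the smoothness and compactness assumptions can both be dropped.

We prove three results.

**A characterization (Theorem 15).** Let $X$ be reflexive, strictly convex and Fréchet smooth, let $Y\ne\{0\}$, and let $\Phi$ be bounded on bounded sets. We choose step-sizes by a computable test that admits those of [9]. The method terminates and its outputs have subsequences converging to solutions, for all $C^1$ problems satisfying the cone condition and all admissible parameters, if and only if the following three conditions hold. Here $J_1(b)$ is the set of norm-one functionals $f$ with $\langle f,b\rangle=\|b\|$.

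- $(K_X)$ $X$ has the Kadec–Klee property: $v_k\rightharpoonup v$ and $\|v_k\|\to\|v\|$ imply $v_k\to v$.
- $(K_Y)$ If $W\in\mathcal L(X,Y)$, $y_k\to\bar y\neq0$ and $f_k\in J_1(y_k)$, then $(W^*f_k)$ has a convergent subsequence.
- $(K_\Phi)$ If $v_k\to v$ and $z_k\in\partial\Phi(v_k)$, then $(z_k)$ has a convergent subsequence.

**Failure of the Landweber method (Corollary 17).** Let $X=L^2(0,1)$ and let $Y$ be $L^1(0,1)$, $L^\infty(0,1)$ or $C[0,1]$. Fix a positive cone constant and the constants of the method. We construct a $C^\infty$ problem with a unique solution, and data with $\delta\to0$, for which the outputs stay away from that solution for all admissible step-sizes. So smoothness and compactness cannot both be dropped.

**A general convergence theorem (Theorem 12 and Corollary 13).** Sufficiency follows from a theorem which needs neither smoothness nor uniform convexity of $X$, and which allows general convex functionals in place of the norm. For a fixed penalty it contains [9, Theorem 11]. It also covers the compactness assumption of [3, 11]. Finally, it shows that $(K_Y)$, $(K_\Phi)$ and the continuity of the linearization all become unnecessary once the search direction is suitably relaxed.

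The usual proof passes from exact to noisy data by a stability lemma. We argue instead at the first times at which the residual falls below given levels. One ingredient, the comparison with an iterate of smallest residual in Lemma 10, is due to Hanke, Neubauer and Scherzer [6]. We make no claim about convergence rates.

Section 2 contains the geometric preliminaries, and Section 3 defines the method. Convergence is proved in Section 4 and the necessity of the conditions in Section 5.

## 2. Some geometry of Banach spaces

We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $p^*=p/(p-1)$. A space is *Fréchet smooth* if its norm is Fréchet differentiable away from zero. Its duality mappings are then single-valued and continuous. In every Banach space, $J_r(b)=\|b\|^{r-1}J_1(b)$ for $b\ne0$.

The role of $\frac1p\|\cdot\|^p$ will be played by a proper convex functional $R\colon X\to(-\infty,\infty]$. The following conditions are essentially the strong rotundity of Borwein and Lewis [2].

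**Assumption 1.**

(a) *For every $\xi\in X^*$, the sublevel sets of $R-\xi$ are weakly compact.*

(b) *$R$ is strictly convex on its domain.*

(c) *If $v_k\rightharpoonup v$ and $R(v_k)\to R(v)<\infty$, then $v_k\to v$.*

For $R=\frac1p\|\cdot\|^p$ with $p>1$, these conditions say that $X$ is reflexive, strictly convex and Kadec–Klee. Such a space need not have any equivalent uniformly convex norm. An example is the $\ell^2$-sum of the spaces $(\mathbb R^n,\|\cdot\|_{1+1/n})$.

Suppose that (a) and (b) hold. Then $R$ is weakly lower semicontinuous, and $R-\xi$ has a unique minimizer $P\xi$. The conjugate $R^*$ is finite and lower semicontinuous, hence locally Lipschitz, and $P\xi\in\partial R^*(\xi)$. We write the Bregman distance from $P\xi$ as

$$\Delta(v,\xi):=R(v)+R^*(\xi)-\langle\xi,v\rangle=R(v)-R(P\xi)-\langle\xi,v-P\xi\rangle. \tag{5}$$

It is non-negative and vanishes only for $v=P\xi$. For $x=P\xi$, $\zeta\in X^*$ and $v\in\operatorname{dom}R$, direct calculation gives

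$$\Delta(v,\zeta)-\Delta(v,\xi)=\Delta(x,\zeta)+\langle\xi-\zeta,v-x\rangle, \tag{6}$$

$$\Delta(x,\zeta)+\Delta(P\zeta,\xi)=\langle\xi-\zeta,x-P\zeta\rangle. \tag{7}$$

Since $\Delta(v,\xi)+\Delta(v',\xi)\ge R(v)+R(v')-2R(\frac{v+v'}2)$, strict convexity yields

$$\Delta(v,\xi_k)\to0\ \text{ and }\ \Delta(v',\xi_k)\to0\quad\Longrightarrow\quad v=v'. \tag{8}$$

**Lemma 2.** *Under Assumption 1(a),(b), $\xi_k\to\xi$ implies $P\xi_k\rightharpoonup P\xi$. If (c) also holds, then $P$ is continuous.*

*Proof.* The sequence $(P\xi_k)$ is bounded because $R^*$ is locally Lipschitz. Hence

$$R(P\xi_k)-\langle\xi,P\xi_k\rangle=-R^*(\xi_k)+\langle\xi_k-\xi,P\xi_k\rangle\to-R^*(\xi),$$

so it is a minimizing sequence for $R-\xi$. By (a) and uniqueness of the minimizer, $P\xi_k\rightharpoonup P\xi$. The display then gives $R(P\xi_k)\to R(P\xi)$, and (c) applies. □

We shall sometimes use the property

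$$\Delta(v,\xi_k)\to0\quad\Longrightarrow\quad P\xi_k\to v. \tag{T}$$

Both Assumption 1 and (T) hold for proper, lower semicontinuous, $p$-convex functionals on reflexive spaces. For powers of the norm we record some classical facts.

**Lemma 3.** *Let $X$ be reflexive and strictly convex, and let $R=\frac1p\|\cdot\|^p$.*

(i) *If $X$ is Fréchet smooth and Kadec–Klee, then* (T) *holds.*

(ii) *If $P$ is continuous, then $X$ is Kadec–Klee.*

(iii) *Let $(g_k)\subset X^*$ be bounded with no convergent subsequence. After passing to a subsequence, there are $h_k\rightharpoonup0$ in $X$ with $\liminf\langle g_k,h_k\rangle>0$.*

*Proof.* We use Šmulian's argument. Let a convex function $f$ be Fréchet differentiable at $v$, and let $\epsilon_k:=f(v)+f^*(\xi_k)-\langle\xi_k,v\rangle\to0$. Then $\langle\xi_k-f'(v),h\rangle\le o(\|h\|)+\epsilon_k$, so $\xi_k\to f'(v)$.

Taking $f=R$ and applying Lemma 2 proves (i).

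In (ii), $R^*$ is Fréchet differentiable with derivative $P$. Let $v_k\rightharpoonup v$, $\|v_k\|\to\|v\|$ and $\xi\in J_p(v)$. Then $\Delta(v_k,\xi)\to0$, and the same argument with $f=R^*$ gives $v_k\to P\xi=v$.

For (iii), arrange that $g_k\rightharpoonup g$ and $\|g_k-g\|>c>0$. Choose unit vectors $u_k$ with $\langle g_k-g,u_k\rangle\ge c$, arrange that $u_k\rightharpoonup u$, and put $h_k=u_k-u$. □

## 3. Mixed Gradient-Tikhonov methods

In this section $R$ satisfies Assumption 1(a),(b). We fix a starting value $\xi_0\in X^*$ and put $x_0=P\xi_0$.

**Assumption 4.** *There are a closed bounded set $B\subset\mathrm D(F)$, a solution $x^+\in B\cap\operatorname{dom}R$ of* (1)*, and operators $A(x)\in\mathcal L(X,Y)$, $x\in B$, such that:*

(a) *$P\xi\in B$ whenever $\Delta(x^+,\xi)\le\rho:=\Delta(x^+,\xi_0)$.*

(b) *$\|A(x)\|\le M$ on $B$.*

(c) *(Tangential cone condition) For some $\eta\in[0,1)$ and all $v,x\in B$,*

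$$\|F(v)-F(x)-A(x)(v-x)\|\le\eta\|F(v)-F(x)\|.$$

(d) *The penalty $\Phi\colon X\to[0,\infty)$ is convex and bounded on bounded sets.*

The hypotheses of [9] imply these, with $A=F'$ and $B=\{P\xi:\Delta(x^+,\xi)\le\rho\}$. We do not require $B$ to be convex. By (b) and (c), $F$ is Lipschitz on $B$ with constant $M/(1-\eta)$.

Fix $\varepsilon\in[0,1)$. An *$\varepsilon$-triple* at $(x,b)\in B\times(Y\setminus\{0\})$ is an element $(A,w,z)\in\mathcal L(X,Y)\times Y^*\times X^*$ such that

$$\|A\|\le M,\qquad\|F(v)-F(x)-A(v-x)\|\le\eta\|F(v)-F(x)\|+\varepsilon\|b\|\quad(v\in B), \tag{9}$$

$$\|w\|\le1,\qquad\langle w,b\rangle\ge(1-\varepsilon)\|b\|, \tag{10}$$

$$\langle z,v-x\rangle\le\Phi(v)-\Phi(x)+\varepsilon\quad(v\in X). \tag{11}$$

By (11), $\|z\|\le L:=1+\sup\{\Phi(v):\operatorname{dist}(v,B)\le1\}$.

A *rule* $\mathcal D$ assigns to each $(x,b)$ a non-empty set of $\varepsilon$-triples. The method (3) corresponds to the *exact rule*

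$$\mathcal D(x,b)=\{A(x)\}\times J_1(b)\times\partial\Phi(x),\qquad\varepsilon=0.$$

The following condition will replace the smoothness assumptions.

**(C)** *If $(x_k,b_k)$ converges in $B\times(Y\setminus\{0\})$ and $(A_k,w_k,z_k)\in\mathcal D(x_k,b_k)$, then the sequences $(A_k^*w_k)$ and $(z_k)$ are relatively compact.*

**Lemma 5.** *Under Assumption 4, for every $\varepsilon\in(0,1)$ there is a single-valued norm-continuous rule. It satisfies* (C).

*Proof.* We use the partition of unity argument familiar from Michael's selection theorem [10]. At each $(x',b')$ choose a triple $(A,w,z)$ of the exact rule. For $x,v\in B$,

$$\|F(v)-F(x)-A(v-x)\|\le\eta\|F(v)-F(x)\|+2\eta\|F(x)-F(x')\|.$$

Also $\langle w,b\rangle\ge\|b\|-2\|b-b'\|$, and for $v\in X$,

$$\langle z,v-x\rangle\le\Phi(v)-\Phi(x)+\big[\Phi(x)-\Phi(x')+\langle z,x'-x\rangle\big].$$

Since $F$ and $\Phi$ are continuous, this triple is an $\varepsilon$-triple throughout a neighbourhood of $(x',b')$. Average the chosen triples by a locally finite partition of unity subordinate to these neighbourhoods. The result is a rule because (9)–(11) are convex conditions on the triple. □

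**Remark 6.** Lemma 5 is not constructive, but the usual cases have explicit formulas. Let $X$ be reflexive, let $A(\cdot)$ be continuous, and keep $A=A(x)$. Let $\Omega$ have finite measure.

- For $Y=L^1(\Omega)$, take $w=b/(|b|\vee\sigma)$ with $\sigma=\varepsilon\|b\|_1/|\Omega|$. This is Huber's smoothing, used for instance in [4], with a width proportional to the residual. Condition (10) follows from $|b|-wb\le\sigma$. If $b_k\to b\neq0$, then $w_k\to w$ boundedly in measure. The image of the unit ball under $A(x)$ is weakly compact, hence uniformly integrable. So $A(x_k)^*w_k\to A(x)^*w$ whenever $x_k\to x$.
- For $Y=L^\infty(\Omega)$ or a closed subspace of it, take the density $w=m/\|m\|_1$, where $m=\operatorname{sgn}(b)\,(|b|-(1-\varepsilon)\|b\|_\infty)_+$. It satisfies (10) and depends continuously on $b$.
- For $\Phi=\|\cdot\|_1$ on $X=L^q(\Omega)$, $1<q<\infty$, take $z=x/(|x|\vee(\varepsilon/|\Omega|))$. It satisfies (11) and is continuous into $L^{q^*}$.

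We now fix the *constants of the method*: $r>1$, $\tau>1$, $\theta\in(0,1)$, a continuous function $\ell\colon(0,\infty)\to(0,\infty)$, and positive numbers $C_0,C_1,C_2$ with

$$C_0\le1-2\varepsilon-\eta-\frac{1+\eta}\tau,\qquad C_1\ge\Phi(x^+)+\varepsilon,\qquad C_1C_2<C_0. \tag{12}$$

Every $\tau>(1+\eta)/(1-\eta)$ is possible if $\varepsilon$ is small enough.

Suppose that $x_n=P\xi_n\in B$ and $\|b_n\|>\tau\delta$. Choose $(A_n,w_n,z_n)\in\mathcal D(x_n,b_n)$ and $0\le\alpha_n\le C_2\|b_n\|^r$, and set

$$\Psi_n:=-\|b_n\|^{r-1}A_n^*w_n+\alpha_nz_n,\qquad G_n:=C_0\|b_n\|^r-C_1\alpha_n>0. \tag{13}$$

For a solution $v\in B$, (2) and (9) give

$$\|b_n-A_n(v-x_n)\|\le\delta+\eta(\|b_n\|+\delta)+\varepsilon\|b_n\|.$$

With (10) and (12), this implies $\langle w_n,A_n(v-x_n)\rangle\ge C_0\|b_n\|$. Therefore

$$\langle z_n,v-x_n\rangle\le C_1\quad\Longrightarrow\quad\langle\Psi_n,v-x_n\rangle\le-G_n. \tag{14}$$

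The premise holds for $v=x^+$ by (11) and (12).

A step-size $\lambda>0$ is tested by the computable inequality

$$q_n(\lambda):=\Delta(x_n,\xi_n-\lambda\Psi_n)\le\theta\lambda G_n. \tag{15}$$

The function $q_n$ is convex and continuous. By (7),

$$0\le q_n(\lambda)\le\lambda\langle\Psi_n,x_n-P(\xi_n-\lambda\Psi_n)\rangle, \tag{16}$$

so $q_n(\lambda)=o(\lambda)$ by Lemma 2. If $\lambda$ satisfies (15), then (6) and (14) give $(1-\theta)\lambda G_n\le\Delta(x^+,\xi_n)$. Hence the positive solutions of (15) form a bounded interval $(0,\lambda_{\max}]$. We put

$$\lambda_{\min}:=\tfrac12\lambda_{\max}\wedge\ell(\|b_n\|).$$

A step in $[\lambda_{\min},\lambda_{\max}]$ is found by starting from $\ell(\|b_n\|)$ and halving until (15) holds. The explicit upper bound in [9, (22)] is derived so that (15) holds for some $\theta<1$. The lower bound in [9] is a multiple of a power of $\|b_n\|$, which we may take as $\ell$. Thus the step-sizes of [9] are admissible.

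> **Algorithm 1.** Start with $n=0$. While $b_n=y^\delta-F(x_n)$ satisfies $\|b_n\|>\tau\delta$:
>
> 1. Choose $(A_n,w_n,z_n)\in\mathcal D(x_n,b_n)$ and $\alpha_n\in[0,C_2\|b_n\|^r]$.
> 2. Choose $\lambda_n\in[\lambda_{\min},\lambda_{\max}]$.
> 3. Set $\xi_{n+1}=\xi_n-\lambda_n\Psi_n$ and $x_{n+1}=P\xi_{n+1}$, and increase $n$.
>
> Output the last iterate $x_N$.

A *run* is an execution of Algorithm 1 for some $\delta>0$ and some data satisfying (2), with any permitted choices. In a sequence of runs, the problem, $\xi_0$, the rule and the constants stay fixed. A superscript $k$ refers to the $k$-th run.

## 4. Convergence Analysis

Put $\kappa:=(1-\theta)(C_0-C_1C_2)$ and $S_n:=\sum_{i<n}\lambda_i\|b_i\|^r$. The first result is the counterpart of [9, Theorem 2].

**Theorem 7.** *Under Assumptions 1(a),(b) and 4, all iterates are well defined and lie in $B$. If $n<N$ and $v\in B\cap\operatorname{dom}R$ is a solution with $\langle z_n,v-x_n\rangle\le C_1$, then*

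$$\kappa\lambda_n\|b_n\|^r\le\Delta(v,\xi_n)-\Delta(v,\xi_{n+1}). \tag{17}$$

*In particular, this holds for $v=x^+$, and $S_n\le\rho/\kappa$.*

*Proof.* If $x_n\in B$, then (6), (14) and (15) give

$$\Delta(v,\xi_{n+1})-\Delta(v,\xi_n)=q_n(\lambda_n)+\lambda_n\langle\Psi_n,v-x_n\rangle\le-(1-\theta)\lambda_nG_n. \tag{18}$$

This implies (17). Take $v=x^+$ and use Assumption 4(a) inductively. Summation gives the bound on $S_n$. □

For the rest of this section, Assumptions 1 and 4 hold in full. For $n<N$ we have $\delta<\|b_n\|/\tau$, and consequently

$$\|b_n\|\le\bar\beta:=\frac{\tau M\operatorname{diam}B}{(\tau-1)(1-\eta)},\qquad\|\Psi_n\|\le K_0:=M\bar\beta^{r-1}+C_2L\bar\beta^r.$$

Uniform convexity would give a global lower bound for the step-sizes. A local bound is enough.

**Lemma 8.** *For every $\bar\xi\in X^*$ and $\beta>0$, there are an open neighbourhood $U$ of $\bar\xi$ and a number $\bar\lambda>0$ such that $\lambda_n\ge\bar\lambda$ in every step of every run with $\xi_n\in U$ and $\|b_n\|\ge\beta$. They depend on $F$ only through $M$, $\eta$ and $B$.*

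*Proof.* We may assume $\beta\le\bar\beta$. By Lemma 2 there is $d>0$ such that

$$\|P\xi-P\zeta\|\le\theta(C_0-C_1C_2)\beta^r/K_0$$

for all $\xi,\zeta$ within distance $2d$ of $\bar\xi$. Let $U$ be the open ball of radius $d$ about $\bar\xi$. By (16), $\lambda_{\max}\ge d/K_0$. Take $\bar\lambda=\frac d{2K_0}\wedge\min_{[\beta,\bar\beta]}\ell$. □

**Theorem 9** (Termination)**.** *Every run terminates.*

*Proof.* Otherwise $\|b_n\|>\tau\delta$ for all $n$, and Theorem 7 gives $\sum\lambda_n<\infty$. Then $\xi_n$ converges to some $\bar\xi$. Lemma 8 with $\beta=\tau\delta$ contradicts $\lambda_n\to0$. □

### 4.1. Residual levels

For $\beta>0$, let $m(\beta)$ be the first $n$ with $\|b_n\|\le\beta\vee\tau\delta$. Thus $m(\beta)\le N$, with equality for $\beta\le\tau\delta$.

Let $\widehat{\mathcal S}$ be the set of weak limits of sequences $(v_k)\subset B$ with $F(v_k)\to y$. It contains all solutions in $B$.

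**Lemma 10.** *Put $C_3:=2(5+C_2L\operatorname{diam}B)$. For every run, every $v\in\widehat{\mathcal S}$ and $l\le m=m(\beta)$,*

$$|\langle\xi_m-\xi_l,x_m-v\rangle|\le C_3(S_m-S_l). \tag{19}$$

*If also $R(v)<\infty$, then for $l\le N$,*

$$\Delta(v,\xi_l)\le\Delta(v,\xi_N)+C_3(S_N-S_l). \tag{20}$$

*Proof.* Let $n<m$. Both $\|F(x_m)-F(x_n)\|$ and $\|y-F(x_n)\|$ are at most $2\|b_n\|$. By (9),

$$\|A_n(u-x_n)\|\le(1+\eta)\|F(u)-F(x_n)\|+\varepsilon\|b_n\|\qquad(u\in B).$$

Hence $\|A_n(u-x_n)\|\le5\|b_n\|$ and $\|u-x_n\|\le\operatorname{diam}B$ for $u=x_m$. By weak lower semicontinuity, both bounds also hold for $u=v$. In either case,

$$|\langle\Psi_n,u-x_n\rangle|\le\tfrac12C_3\|b_n\|^r.$$

Subtracting the two pairings, multiplying by $\lambda_n$ and summing gives (19). For (20), take $m=N$ and $u=v$, and sum the identity in (18), using $q_n\ge0$. □

Call a sequence $(h_k)\subset X$ *invisible* if $h_k\rightharpoonup0$ and $A(x^+)h_k\to0$. Call a set $E\subset X^*$ *tame* if $\sup_{g\in E}|\langle g,h_k\rangle|\to0$ for every invisible sequence. Relatively compact sets are tame. This notion gives an alternative to (C).

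**(C′)** *There is a tame set $E$ which contains $A^*w$ and $z$ for all triples $(A,w,z)$ of the rule.*

**Lemma 11.** *Assume* (C) *or* (C′)*. For every sequence of runs with $\delta_k\to0$ and every $\beta>0$, the set $\{\xi^k_{m^k(\beta)}:k\in\mathbb N\}$ is tame.*

*Proof.* Write $m_k=m^k(\beta)$. Under (C′), the claim follows from

$$|\langle\xi^k_{m_k}-\xi_0,h\rangle|\le\Big(\frac1\beta+C_2\Big)\frac\rho\kappa\,\sup_{g\in E}|\langle g,h\rangle|.$$

Under (C), we show that the set is relatively compact. Note that $\sum_{n<m_k}\lambda_n^k\le\rho/(\kappa\beta^r)$.

First, $\{\xi^k_{n\wedge m_k}:k\in\mathbb N\}$ is relatively compact for each $n$. This is clear for $n=0$. For the induction step, it suffices to consider a subsequence on which $m_k>n$ and $\xi_n^k$ converges. Then $x_n^k$ converges in $B$, and $b_n^k$ converges to a vector of norm at least $\beta$. The numbers $\alpha_n^k$ and $\lambda_n^k$ are bounded. By (C), a further subsequence of $\xi^k_{n+1}$ converges.

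Second, $(m_k)$ is bounded. Otherwise a diagonal argument gives a subsequence on which $m_k\to\infty$, and $\xi_n^k\to\xi_n$, $\lambda_n^k\to\lambda_n$ for all $n$. Then $\sum\lambda_n<\infty$ and $\|\xi_{n+1}-\xi_n\|\le K_0\lambda_n$, so $\xi_n$ tends to some $\bar\xi$. Take $U$ and $\bar\lambda$ from Lemma 8. For each large $n$ we have $\xi_n^k\in U$ for all large $k$, whence $\lambda_n\ge\bar\lambda$. This is a contradiction.

The two assertions together prove relative compactness. □

### 4.2. Regularization Property

**Theorem 12** (Regularization Property)**.** *Let $X$ and $Y$ be Banach spaces, let Assumptions 1 and 4 hold, and let the rule satisfy* (C) *or* (C′)*. Assume that either* (T) *holds or $\Phi(v)+\varepsilon\le C_1$ for every solution $v\in B$. Consider any sequence of runs with $\delta_k\to0$.*

(i) *Every subsequence has a further subsequence along which*

$$x^k_{N_k}\to v,\qquad R(x^k_{N_k})\to R(v),\qquad\Delta(v,\xi^k_{N_k})\to0$$

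*for some solution $v\in B$. In particular, if $x^+$ is the only solution in $B$, then $x^k_{N_k}\to x^+$.*

(ii) *Suppose that there is $\bar n\le\infty$ such that, for every finite $n\le\bar n$, the iterate $\xi_n^k$ exists for large $k$ and has a limit $\xi_n$. If $\bar n<\infty$, suppose also that $F(P\xi_{\bar n})=y$. Then the whole sequence $(x^k_{N_k})$ converges to a solution.*

The condition on $C_1$ is automatic if the solution is unique or $\Phi=0$. It can always be met by taking $C_1\ge\sup_B\Phi+\varepsilon$.

*Proof.* Write $\xi^k[i]$ and $S^k[i]$ for the values at the index $m^k(1/i)$. Start from any subsequence. By a diagonal argument, we may assume that $S^k[i]\to s_i$ for every $i$. The $s_i$ are non-decreasing and have a limit $s\le\rho/\kappa$. Passing to another subsequence and relabelling, we may also assume that $|S^k[k]-s_k|\le1/k$. Thus $S^k[k]\to s$.

*Step 1. Let $0<\beta_k\le1/k$ and $n_k=m^k(\beta_k)$, and suppose that $S^k_{n_k}\to s$. Then the three limits in* (i) *hold along a subsequence, with $n_k$ in place of $N_k$.*

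Put $v_k=x^k_{n_k}$ and $\zeta_k=\xi^k_{n_k}$. Then $F(v_k)\to y$. By (5) and (19),

$$R(v_k)\le R(x^+)+\langle\zeta_k,v_k-x^+\rangle\le R(x^+)+\|\xi_0\|\operatorname{diam}B+C_3\rho/\kappa.$$

By Assumption 1(a), a subsequence converges weakly to some $v\in\widehat{\mathcal S}\cap\operatorname{dom}R$.

The cone condition gives $A(x^+)(v_k-x^+)\to0$, and hence $A(x^+)(v-x^+)=0$. So $h_k:=v_k-v$ is invisible. For $k\ge i$, (19) yields

$$|\langle\zeta_k,h_k\rangle|\le|\langle\xi^k[i],h_k\rangle|+C_3\big(S^k_{n_k}-S^k[i]\big).$$

By Lemma 11, the right-hand side tends to $C_3(s-s_i)$. Since $i$ is arbitrary, $\langle\zeta_k,h_k\rangle\to0$. Now

$$0\le\Delta(v,\zeta_k)=R(v)-R(v_k)+\langle\zeta_k,h_k\rangle.$$

Together with weak lower semicontinuity, this shows that $R(v_k)\to R(v)$ and $\Delta(v,\zeta_k)\to0$. By Assumption 1(c), $v_k\to v$. Therefore $v\in B$ and $F(v)=y$.

*Step 2. Let $v\in B$ be a solution, let $n_k\le N_k$, and suppose that $\Delta(v,\xi^k_{n_k})\to0$. Then, for large $k$,*

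$$\kappa\big(S^k_{N_k}-S^k_{n_k}\big)+\Delta(v,\xi^k_{N_k})\le\Delta(v,\xi^k_{n_k}). \tag{21}$$

By (17), it suffices to show that $\langle z_n^k,v-x_n^k\rangle\le C_1$ for $n_k\le n<N_k$. If $\Phi(v)+\varepsilon\le C_1$, this follows from (11).

Under (T), there is $\gamma>0$ such that $\Delta(v,\xi)\le\gamma$ implies $L\|v-P\xi\|\le C_1$. For large $k$ we have $\Delta(v,\xi_n^k)\le\gamma$ at $n=n_k$. This gives the required inequality at that index, and (17) carries the bound $\gamma$ to the next one. Induction proves (21).

*Step 3. Proof of* (i). Apply Step 1 with $\beta_k=1/k$. Along the resulting subsequence, Step 2 gives $S^k_{N_k}\to s$. Now apply Step 1 along this subsequence with $\beta_k=\frac1k\wedge\tau\delta_k$, for which $n_k=N_k$.

*Step 4. Proof of* (ii). We show that the limit $v$ constructed in Step 3 does not depend on the initial subsequence.

If $\bar n<\infty$, then $v'=P\xi_{\bar n}\in B$ is a solution and $\Delta(v',\xi^k_{\bar n})\to0$. Step 2 and (8) give $v=v'$.

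If $\bar n=\infty$, then $(m^k(1/i))_k$ is bounded for each $i$. Indeed, the boundedness argument in Lemma 11 used (C) only to obtain convergence of the $\xi_n^k$. For $n\ge\sup_km^k(1/i)$, passing to the limit in (20) gives

$$\Delta(v,\xi_n)\le C_3(s-s_i).$$

Thus $\Delta(v,\xi_n)\to0$, and by (8) this determines $v$. □

**Corollary 13.** *Let Assumptions 1 and 4 hold, and let $\tau>(1+\eta)/(1-\eta)$. Choose $\varepsilon>0$ and constants satisfying* (12)*. If* (T) *is not assumed, choose $C_1\ge\sup_B\Phi+\varepsilon$. Use a rule from Lemma 5, with $\lambda_n=\lambda_{\max}$ and $\alpha_n=\bar\alpha\|b_n\|^r$ for a fixed $\bar\alpha\in[0,C_2]$. Then the outputs converge to a solution of* (1) *as $\delta\to0$.*

*Proof.* We verify the hypothesis of Theorem 12(ii) inductively. Suppose that $\xi_n^k\to\xi_n$. If $F(P\xi_n)=y$, take $\bar n=n$.

Otherwise $N_k>n$ for large $k$, and $\Psi_n^k\to\Psi_n$, $G_n^k\to G_n>0$. The convex functions $q_n^k(\lambda)-\theta\lambda G_n^k$ converge pointwise to the corresponding function for $(\xi_n,\Psi_n,G_n)$. Inequality (14) for $x^+$ passes to the limit. By the argument following (16), the limit function therefore has exactly one positive zero, at which it changes sign. Hence $\lambda_{\max}^k$ converges, and so does $\xi^k_{n+1}$.

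Interlacing two sequences of data shows that the limit of the outputs does not depend on the sequence. □

**Remark 14.** In the setting of [9, Theorem 11], the exact rule is continuous and (T) holds by Lemma 3. The convergence of $\lambda_n$ and $\alpha_n$ assumed there gives the hypothesis of (ii) by the same induction. Thus Theorem 12 contains that result for a fixed penalty $\Phi$.

For $\Phi=0$ and any $Y$, the exact rule satisfies (C′) whenever

$$A(x)=Q(x)A(x^+)+K(x),$$

where the operators $Q(x)\in\mathcal L(Y,Y)$ are uniformly bounded and $\{K(x)^*w:x\in B,\ \|w\|\le1\}$ is relatively compact. The compactness assumption of [3, 11] falls under $Q=0$. Linear problems fall under $Q=I$, $K=0$.

## 5. Necessity of the conditions

From now on, $R=\frac1p\|\cdot\|^p$ with $p>1$, the exponent $r>1$ is fixed, and we use the exact rule. A *smooth problem* is one satisfying Assumption 4 in which $F$ is continuously Fréchet differentiable on a neighbourhood of $B$ and $A=F'$.

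**Theorem 15** (Characterization)**.** *Let $X$ be reflexive, strictly convex and Fréchet smooth. Let $Y\neq\{0\}$ be a Banach space, and let $\Phi\colon X\to[0,\infty)$ be convex and bounded on bounded sets. The following are equivalent.*

(I) *For every smooth problem and all admissible constants, every run terminates, and the outputs of every sequence of runs with $\delta_k\to0$ have a subsequence converging to a solution.*

(II) *The conditions $(K_X)$, $(K_Y)$ and $(K_\Phi)$ hold.*

The last two conditions are strictly weaker than differentiability. Condition $(K_Y)$ holds for Fréchet smooth spaces and for finite-dimensional spaces. It holds for $Y=c_0$, where the $f_k$ are eventually supported in a fixed finite set. It also holds for $Y=\ell^1$, since every operator from a reflexive space into $\ell^1$ is compact. Condition $(K_\Phi)$ holds for any continuous convex function composed with a compact linear operator.

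The proof needs two constructions. Both use the following consequence of Theorem 7:

$$\sum_{n<N}\lambda_n\|b_n\|^{r-1}\le\frac\rho{\kappa\tau\delta}. \tag{22}$$

### 5.1. The data space

In the first construction, the noise creates a weakly null error in the first step. The later steps are too insensitive to remove it.

**Proposition 16.** *Let $X$ be reflexive, strictly convex and Kadec–Klee. Suppose that $W$, $(y_k)$ and $(f_k)$ violate $(K_Y)$. Fix $\eta\in(0,1)$ and constants satisfying* (12) *for $x^+=0$.*

*After rescaling $(y_k)$ and passing to a subsequence, there are a smooth problem with $F\in C^\infty(X,Y)$, $x^+=0$ and cone constant $\eta$, data with $\delta_k\to0$ and $b_0^k=y_k$, and vectors $h_k\rightharpoonup0$, with the following property. Every sequence of runs for these data with $\alpha_n^k\equiv0$ and $W^*w_0^k=W^*f_k$ satisfies*

$$\liminf_{k\to\infty}\,\langle\xi^k_{N_k},h_k\rangle>0. \tag{23}$$

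*In particular, $\liminf\|x^k_{N_k}-x^+\|>0$. If $X$ is separable, the problem can be chosen so that $x^+$ is its only solution in $X$.*

*Proof.* By scaling, assume that $\|\bar y\|=1$ and $\|W\|\le\frac12$. By Lemma 3(iii), we may assume that $\liminf\langle W^*f_k,h_k\rangle>0$ for some $h_k\rightharpoonup0$. Choose $f\in J_1(\bar y)$ and put

$$Vx:=Wx-\langle f,Wx\rangle\bar y.$$

Then $\|V\|\le1$ and $V$ maps into $\ker f$. Since $\langle f,Wh_k\rangle\to0$, the runs under consideration satisfy

$$\liminf\langle w_0^k,Vh_k\rangle>0. \tag{24}$$

Fix a unit vector $x_0$ and $e=\xi_0\in J_p(x_0)$. Let $K\colon X\to\ker f$ be a compact linear operator with $\|K\|\le1$ and $Kx_0=0$. In general we take $K=0$.

If $X$ is separable, we arrange that $\ker K=\mathbb Rx_0$, as follows. The space $\ker f$ is infinite-dimensional because $W$ is not compact, so it contains a normalized basic sequence $(d_i)_{i\ge1}$. Choose $g_i$ in the unit ball of $X^*$ with $\bigcap_i\ker g_i=\mathbb Rx_0$, and put $K=\sum_i2^{-i}\langle g_i,\cdot\rangle d_i$.

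Let $B$ be the closed unit ball and let $M=3$. Take $\bar\lambda$ from Lemma 8 for $\bar\xi=\xi_0$ and $\beta=\frac12$. This number is determined before $F$ is chosen. Pick $\gamma\in(0,1)$ with

$$(1-\gamma)^p\ge1-p^*\kappa\bar\lambda2^{-r}.$$

Pick $\psi\in C^\infty(\mathbb R)$ which vanishes on $(-\infty,1-\gamma]$ and satisfies $\psi(1)>0$ and $|\psi|,|\psi'|\le\eta/6$. Define

$$Tx:=-\langle e,x\rangle\bar y+Kx,\qquad F(x):=Tx+\psi(\langle e,x\rangle)\,V(x-x_0),\qquad y:=0.$$

*Verification of Assumption 4.* We have $F(0)=0$. Part (a) holds because $\Delta(0,\xi)=\|P\xi\|^p/p^*$.

Let $\|v\|,\|x\|\le2$, and put $t=\langle e,v\rangle$ and $t'=\langle e,x\rangle$. Then $\|F'(x)\|\le3$, and

$$F(v)-F(x)-F'(x)(v-x)=(\psi(t)-\psi(t'))V(v-x_0)-\psi'(t')(t-t')V(x-x_0).$$

The norm of this expression is at most $\eta|t-t'|$. Since $\langle f,F(x)\rangle=-\langle e,x\rangle$, we have $|t-t'|\le\|F(v)-F(x)\|$. This proves the cone condition.

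Moreover, $F(x)=0$ implies $\langle e,x\rangle=0$, and then $Kx=0$. In the separable case this forces $x=0$.

*The data.* Put

$$y^{\delta_k}:=y_k-\bar y,\qquad\delta_k:=\|y_k-\bar y\|+\|Th_k\|^{1/2}+1/k.$$

Since $T$ is compact, $\delta_k\to0$. Since $F(x_0)=-\bar y$, we have $b_0^k=y_k$.

For large $k$, the first step is performed and $\lambda_0^k\ge\bar\lambda$. By (17), $\|x_n^k\|\le1-\gamma$ for all $n\ge1$. Hence $F'(x_n^k)=T$ for $n\ge1$, whereas $F'(x_0)=T+\psi(1)V$. Therefore

$$\langle\xi^k_{N_k},h_k\rangle=\langle e,h_k\rangle+\lambda_0^k\|y_k\|^{r-1}\psi(1)\langle w_0^k,Vh_k\rangle+\sum_{n<N_k}\lambda_n^k\|b_n^k\|^{r-1}\langle w_n^k,Th_k\rangle.$$

The first term tends to zero. The sum is $O(\delta_k)$ by (22), because $\|Th_k\|\le\delta_k^2$. Now (24) gives (23). The assertion about the error follows from $\|\xi_N\|=\|x_N\|^{p-1}$. □

**Corollary 17.** *Consider either of the following settings:*

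- *$X=L^q(0,1)$ with $1<q<\infty$, and $Y=L^1(0,1)$;*
- *$X$ is infinite-dimensional, separable, reflexive, strictly convex and Kadec–Klee, and $Y$ is $C[0,1]$ or $L^\infty(0,1)$.*

*Let $\Phi=0$, and fix $\eta\in(0,1)$ and admissible constants. Then there are a $C^\infty$ problem with cone constant $\eta$ and a unique solution $x^+$, and data with $\delta_k\to0$, such that every sequence of runs for these data satisfies $\liminf\|x^k_{N_k}-x^+\|>0$.*

*Proof.* In the first setting, let $W$ be the embedding and put

$$y_k=2\chi_{(0,1/2)}+k^{-1}r_k\chi_{(1/2,1)},$$

where $r_k$ are the Rademacher functions. Then $J_1(y_k)=\{\operatorname{sgn}y_k\}$, and these functions have no convergent subsequence in $L^{q^*}$.

In the second setting, choose continuous functions $u_k\ge0$ with maximum $1$ and disjoint supports. Choose a normalized weakly null sequence $(g_k)\subset X^*$. Put $Wx=\sum_k\langle g_k,x\rangle u_k$ and $y_k=1+u_k/k$. Every $f_k\in J_1(y_k)$ satisfies $\langle f_k,u_k\rangle=1$. Since $\|u_k\pm u_i\|=1$, it also satisfies $\langle f_k,u_i\rangle=0$ for $i\ne k$. Thus $W^*f_k=g_k$.

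In both settings $(K_Y)$ fails and $W^*$ is constant on $J_1(y_k)$. The values of $\alpha_n$ do not affect the directions when $\Phi=0$, and the proof of Proposition 16 uses $\alpha_n=0$ only to remove the term $\alpha_nz_n$. It therefore applies to every sequence of runs. □

### 5.2. The solution space and the penalty

The second construction steers the iteration, from a fixed starting point, onto a prescribed convergent sequence.

**Lemma 18.** *Let $X$, $Y$ and $\Phi$ be as in Theorem 15. Let $\zeta_k\to\zeta=ce$ in $X^*$, where $c\ge0$ and $\|e\|=1$. Put $u=Pe$ and $\sigma(a)=a^{p^*-1}$. Fix $s^+\le\sigma(c)$ and a unit vector $\bar y\in Y$.*

*After passing to a subsequence, there are admissible constants and a smooth problem $F(x)=\varphi(x)\bar y$ with $x^+=s^+u$ such that:*

- *$B$ is a closed ball about zero containing $P\zeta$, $\varphi(su)=s$ for $su\in B$, and $\varphi'(B)$ is relatively compact;*
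- *for $y^\delta=y$, all large $k$, and $\tau\delta<\sigma(c+1)-s^+$, there is a run with $\alpha_0=\alpha_1=0$ and $\xi_2=\zeta_k$.*

*Proof.* Note that $P(ae)=\sigma(a)u$ for $a\ge0$, and that $\langle e,u\rangle=\|u\|=1$. For $a\in\{c+1,c+2\}$, identity (7) gives

$$\Delta(\sigma(a)u,(a-1)e)<\sigma(a)-\sigma(a-1)\le\sigma(a)-s^+.$$

Choose $\theta,C_0\in(0,1)$ so close to $1$ that

$$\Delta(\sigma(a)u,(a-1)e)<\theta C_0(\sigma(a)-s^+),\qquad a\in\{c+1,c+2\}. \tag{25}$$

Then choose $\eta>0$, $\tau$, $C_1$ and $C_2$ according to (12). Put $\xi_0=(c+2)e$. Let $B$ be a closed ball about zero whose radius $\varrho$ is so large that $x^+\in B$ and Assumption 4(a) holds. It contains $x_0=\sigma(c+2)u$, and hence $P\zeta$.

*The operator.* Write $\zeta_k=c_ke+d_k$ with $c_k=\langle\zeta_k,u\rangle$. Then $c_k\to c$, $d_k\to0$ and $\langle d_k,u\rangle=0$. Put $a_k=c+1+2^{-k}$ for $k\ge1$. Choose smooth functions $\chi_k$ with disjoint compact supports in $(\sigma(c+1),\sigma(c+2))$ and with $\chi_k(\sigma(a_k))=1$.

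Keeping $a_k$ and $\chi_k$ fixed, replace $(\zeta_k)$ by a rapidly convergent subsequence. We can thus arrange that $|c_k-c|\le\frac12$, that

$$g(s):=-\sum_k\chi_k(s)\frac{d_k}{a_k-c_k}$$

converges in $C^1(\mathbb R;X^*)$, and that $\omega:=(\varrho+1)\sup\|g'\|$ satisfies $\omega<1$ and $2\omega/(1-\omega)\le\eta$.

For $\|x\|<\varrho+1$, let $\varphi(x)$ be the unique fixed point of the contraction $s\mapsto\langle e+g(s),x\rangle$. By the implicit function theorem, $\varphi$ is $C^1$ and

$$\varphi'(x)=\frac{e+g(s)}{1-\langle g'(s),x\rangle},\qquad s=\varphi(x).$$

Since $g$ has compact support, $\varphi'(B)$ is relatively compact. Since $g$ and $g'$ annihilate $u$, we have $\varphi(su)=s$ and $\varphi'(su)=e+g(s)$.

For $t=\varphi(v)$ and $s=\varphi(x)$, subtracting the two fixed point equations gives

$$t-s-\langle\varphi'(x),v-x\rangle=\frac{\langle g(t)-g(s),v\rangle-(t-s)\langle g'(s),x\rangle}{1-\langle g'(s),x\rangle}.$$

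The modulus of the right-hand side is at most $\eta|t-s|$. So we have a smooth problem.

*The run.* Suppose that $\xi_n=ae$, $\sigma(a)>s^+$ and $\alpha_n=0$. Then $b_n=(s^+-\sigma(a))\bar y$ and $\langle w_n,\bar y\rangle=-1$. With $\mu_n=\lambda_n\|b_n\|^{r-1}$, the step and the test (15) become

$$\xi_{n+1}=ae-\mu_n\big(e+g(\sigma(a))\big),\qquad\Delta(\sigma(a)u,\xi_{n+1})\le\theta C_0\mu_n(\sigma(a)-s^+).$$

Take $\mu_0=c+2-a_k$ and $\mu_1=a_k-c_k$. Then $\xi_1=a_ke$ and $\xi_2=\zeta_k$. Both $\mu_0$ and $\mu_1$ tend to $1$, so by (25) both steps pass the test for large $k$. The corresponding $\lambda_0$ and $\lambda_1$ have positive limits. They therefore exceed $\lambda_{\min}$ if $\ell$ is a sufficiently small constant. The restriction on $\delta$ prevents stopping at $n=0$ or $n=1$. □

*Proof of Theorem 15.* Assume (II). Assumption 1 holds by $(K_X)$, and (T) holds by Lemma 3(i). Continuity of $F'$, together with $(K_Y)$ and $(K_\Phi)$, gives (C). Theorems 9 and 12 now prove (I).

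For the converse we treat three cases.

*Suppose that $(K_X)$ fails.* By Lemma 3(ii), there are $\zeta_k\to\zeta$ with $\inf_k\|P\zeta_k-P\zeta\|>0$. Apply Lemma 18 with $s^+=\sigma(c)$, so that $x^+=P\zeta$. For large $k$, Theorem 7 gives $P\zeta_k\in B$. By Lemma 2, $P\zeta_k\rightharpoonup x^+$. The cone condition then yields

$$|\varphi(P\zeta_k)-s^+|\le\frac{|\langle\varphi'(x^+),P\zeta_k-x^+\rangle|}{1-\eta}\to0.$$

Take $\delta_k=|\varphi(P\zeta_k)-s^+|+1/k$. For large $k$, the run of Lemma 18 stops at $N_k=2$ with output $P\zeta_k$. These outputs have no convergent subsequence, so (I) fails.

In the remaining cases we may assume $(K_X)$. All runs then terminate. Since $J_p$ is continuous and $\xi_N=J_p(x_N)$, it suffices to find runs for which $(\xi^k_{N_k})$ has no convergent subsequence.

*Suppose that $(K_Y)$ fails.* Proposition 16 provides such runs, because (23) is incompatible with norm convergence of a subsequence.

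*Suppose that $(K_\Phi)$ fails.* Let $v_k\to v$, and let $\bar z_k\in\partial\Phi(v_k)$ have no convergent subsequence. This sequence is bounded. By Lemma 3(iii), we may assume that $\liminf\langle\bar z_k,h_k\rangle>0$ for some $h_k\rightharpoonup0$.

Apply Lemma 18 to $\zeta_k=J_p(v_k)\to J_p(v)$, with $s^+=\sigma(c)-1$. Since $\varphi'(B)$ is relatively compact,

$$\delta_k:=\sup_{x\in B}|\langle\varphi'(x),h_k\rangle|^{1/2}+1/k\to0.$$

The runs reach $x_2^k=v_k$, and $\|b_2^k\|\to1$. Continue them with $z_2^k=\bar z_k$ and $\alpha_2^k=C_2\|b_2^k\|^r$, with $\alpha_n^k=0$ for $n>2$, and with any admissible step-sizes. By Lemma 8, $\liminf\lambda_2^k\alpha_2^k>0$. By (22),

$$\big|\langle\xi^k_{N_k}-\xi_0+\lambda_2^k\alpha_2^k\bar z_k,h_k\rangle\big|\le\frac{\rho\,\delta_k}{\kappa\tau}\to0.$$

Hence $\limsup\langle\xi^k_{N_k},h_k\rangle<0$, and no subsequence of $(\xi^k_{N_k})$ converges. □

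**Remark 19.** The examples for $(K_X)$ and $(K_\Phi)$ use particular constants and particular admissible runs, and their solutions are not unique. They show that the outputs need not have a convergent subsequence. Corollary 17 shows more for the data spaces listed there: the failure occurs with a unique solution, for any given constants and all admissible step-sizes. By Corollary 13, an arbitrarily small relaxation of the rule removes the obstructions coming from $Y$ and $\Phi$.

## References

Statement numbers in [9] refer to the preprint of January 8, 2016. For the standard facts from Banach space theory used above, see [5].

[1] H. Bajpai, G. Mittal, and A. K. Giri. Damped stochastic mirror descent for non-smooth ill-posed problems in Banach space. arXiv:2610.38258, 2026.

[2] J. M. Borwein and A. S. Lewis. Strong rotundity and optimization. *SIAM J. Optim.*, 4:146–158, 1994.

[3] C. Clason and V. H. Nhu. Bouligand–Landweber iteration for a non-smooth ill-posed problem. *Numer. Math.*, 142:789–832, 2019.

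[4] C. Clason and T. Valkonen. Primal-dual extragradient methods for nonlinear nonsmooth PDE-constrained optimization. arXiv:1606.06219, 2016.

[5] M. Fabian, P. Habala, P. Hájek, V. Montesinos, and V. Zizler. *Banach Space Theory*. Springer, New York, 2011.

[6] M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 72:21–37, 1995.

[7] Q. Jin and W. Wang. Landweber iteration of Kaczmarz type with general non-smooth convex penalty functionals. *Inverse Problems*, 29:085011, 2013.

[8] B. Kaltenbacher, F. Schöpfer, and T. Schuster. Iterative methods for nonlinear ill-posed problems in Banach spaces: convergence and applications to parameter identification problems. *Inverse Problems*, 25:065003, 2009.

[9] F. Margotti. Mixed gradient-Tikhonov methods for solving nonlinear ill-posed problems in Banach spaces. *Inverse Problems*, 32:125012, 2016.

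[10] E. Michael. Continuous selections I. *Ann. of Math. (2)*, 63:361–382, 1956.

[11] R. Real and Q. Jin. A revisit on Landweber iteration. *Inverse Problems*, 36:075011, 2020.

[12] F. Schöpfer, A. K. Louis, and T. Schuster. Nonlinear iterative methods for linear ill-posed problems in Banach spaces. *Inverse Problems*, 22:311–329, 2006.
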